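\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Global Convergence of Generalised Extra Gradient Methods to Saddle Points of Generic Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the generalised extra-gradient (GEG) algorithm finds local saddle points of generic nonconvex-nonconcave min-max problems once its step-sizes may vary in time. The step-sizes are positive, are drawn at random before the run, and depend on the objective only through a Lipschitz constant. For an open and dense set of smooth objectives with quadratic regularisation, the asymptotically stable equilibria are then almost surely exactly the saddle points (local Nash equilibria). If a saddle point exists, the iterates converge to one almost surely from every non-critical initial point, at a rate arbitrarily close to linear. Two examples show that the result fails if the step-sizes are bounded or if both players use the same step-sizes.
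\end{abstract}

\section{Introduction}
Zero-sum games, robust optimisation and adversarial learning all lead to problems of the form
\begin{equation}\label{eq:minmax}
\min_{x\in\R^n}\ \max_{y\in\R^m}\ f(x,y).
\end{equation}
When $f$ is not convex-concave, a natural goal is to find a local saddle point, where neither player gains from a small unilateral change.

Gradient methods can miss this goal in two ways. First, they can have stable fixed points that are not saddle points \cite{DP}. Second, their iterates can be attracted by sets that contain no critical point, such as limit cycles \cite{HMC,Letcher}. The first defect can be repaired locally with second-order information \cite{Adolphs,MJS}. For extra-gradient (EG) methods \cite{Korp}, the second is usually excluded by a structural hypothesis such as the weak Minty condition \cite{DDJ,Pethick}.

Farzin, Pun, Braun and Shames \cite{FPBS} unified several EG variants in the \emph{generalised extra-gradient} algorithm
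\begin{equation}\tag{GEG}\label{GEG}
\begin{aligned}
\hat x&=x-h_{1x}\nabla_xf(x,y), &\quad \hat y&=y+h_{1y}\nabla_yf(x,y),\\
x^+&=x-h_{2x}\nabla_xf(\hat x,\hat y), & y^+&=y+h_{2y}\nabla_yf(\hat x,\hat y),
\end{aligned}
\end{equation}
whose positive step-sizes have two free ratios, $\gamma=h_{2x}/h_{1x}=h_{2y}/h_{1y}$ and $\tau=h_{1y}/h_{1x}$. They proved that saddle points with invertible Hessian are asymptotically stable for suitable constant step-sizes. They also asked whether saddle points and asymptotically stable equilibria correspond one-to-one, and gave a counterexample with constant step-sizes.

In this paper, we show that a choice of step-sizes alone removes both defects. We construct one random schedule of positive step-sizes, independent of the iterates and of the dimension. For a generic regularised objective it gives the one-to-one correspondence. Moreover, if a saddle point exists, then from every non-critical initial point the iterates $z_k=(x_k,y_k)$ converge almost surely to a saddle point $z_\infty$, and
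\[
\E\|z_k-z_\infty\|\le C\exp\big(-ck/\log^8k\big),\qquad k\ge2 .
\]
The factor $\log^8k$ can be made to diverge as slowly as desired. It can be removed if one integer in the schedule may depend on $f$. Both free ratios of \eqref{GEG} are used, and Table~\ref{tab:variants} shows that the result is false for the earlier variants.

\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}
\toprule
Algorithm & Parameters & A schedule as in Theorem~\ref{th:main} exists\\
\midrule
EG \cite{Korp} & $\tau=1$, $\gamma=1$ & no (Example~\ref{ex:equal})\\
$\tau$-EG \cite{CKK} & $\gamma=1$, bounded step-sizes & no (Example~\ref{ex:bounded})\\
EG+ \cite{DDJ} & $\tau=1$ & no (Example~\ref{ex:equal})\\
GEG \cite{FPBS} & $\tau>0$, $\gamma>0$ & yes\\
\bottomrule
\end{tabular}
\caption{Extra-gradient variants with time-varying step-sizes.}\label{tab:variants}
\end{table}

The closest global results that we know of use algorithms designed for the purpose. The second-order method in \cite{STON} reaches a first-order equilibrium on a cube. Hu and Simchi-Levi \cite{HS} prove almost sure convergence to calm local minimax points, with a geometric rate after the last restart. Their method uses function comparisons, an auxiliary variable, an acceptance test and Gaussian restarts. The method of Chen et al.\ \cite{CCKT} has only local minimax points as limits and is based on a grid search. These works treat different solution concepts and need no regularisation. Here the iteration \eqref{GEG} is unchanged: there is no function evaluation, test, restart or additive noise, and the rate includes the time spent searching. Step-size schedules for convex-concave problems are studied in \cite{SA,WZCL}, with negative step-sizes in \cite{SA}. Extrapolating further than one updates is advocated for noisy problems in \cite{HIMM}.

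Our proof treats the step-sizes as control inputs. A very long extrapolation followed by a very short update reverses a player's gradient, and this makes the system controllable. Long runs in which only one player moves expel the iterates from critical points that are not saddle points. Finally, every step fixes every critical point, so a converging trajectory survives the continuing exploration. The general plan of searching until an equilibrium holds the process comes from learning in games \cite{FY,GL}. Generic controllability of two unstructured vector fields is due to Lobry \cite{Lobry}. Random switching between fields with a common zero is studied in \cite{BS}, and the form of our Lyapunov function is taken from \cite{HM}.

\textit{Outline:} Section~\ref{sec:prelim} defines the class of objectives and the schedule. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} gives the two examples, and Section~\ref{sec:conc} concludes.

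\textit{Notation:} We write $d=n+m$ with $n,m\ge1$, and $z=(x,y)$. The matrices $P=\operatorname{diag}(I,0)$ and $Q=\operatorname{diag}(0,I)$ project onto the two players' coordinates. Norms are Euclidean or the induced operator norms. The closed ball of radius $\delta$ around $z$ is $\B_\delta(z)$, and $D^kf$ is the $k$th derivative of $f$. For a map $w$, its $t$-fold composition is $w^t$.

\section{Preliminaries \& Problem Formulation}\label{sec:prelim}
As in \cite{FPBS}, a bound $L$ on the Hessian is taken to be known. Dividing $f$ by $L$ and multiplying the step-sizes by $L$, we may assume that $L=1$.

\begin{assum}\label{as:lip}
The function $f$ is $C^\infty$ and $\sup_z\|\nabla^2f(z)\|<1$.
\end{assum}

Define the vector fields $X=P\nabla f$, $Y=Q\nabla f$ and $F=X-Y$. For $\theta=(a,b,\gamma)$, where $a=h_{1x}$ and $b=h_{1y}$, let $\Lambda=aP+bQ$. With time-varying parameters, \eqref{GEG} is the system
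\begin{equation}\label{eq:sys}
z_k=w_{\theta_k}(z_{k-1}),\qquad w_\theta(z)=z-\gamma\Lambda F\big(z-\Lambda F(z)\big).
\end{equation}
Our schedule takes its values in the open set
\[
\Theta=\big\{\theta\in(0,\infty)^3 \ \big|\ \gamma\|\Lambda\|(1+\|\Lambda\|)<\tfrac12\big\}.
\]
For $\theta\in\Theta$ the map $z\mapsto w_\theta(z)-z$ is $\frac12$-Lipschitz, and it vanishes at every critical point $z^*$ of $f$. Hence
\begin{equation}\label{eq:bilip}
\tfrac12\|z-z^*\|\le\|w_\theta(z)-z^*\|\le\tfrac32\|z-z^*\|\qquad\text{for all }z\in\R^d .
\end{equation}

\begin{definition}
Fix the sequence $(\theta_k)$. An \emph{equilibrium} $z^*$ of \eqref{eq:sys} is a common fixed point of the maps $w_{\theta_k}$. Its \emph{region of attraction} is the set of $z_0$ for which $z_k\to z^*$. It is \emph{stable} if $\sup_k\|z_k-z^*\|\to0$ as $z_0\to z^*$, and \emph{unstable} otherwise. It is \emph{asymptotically stable} if it is stable and its region of attraction is a neighbourhood of $z^*$.
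\end{definition}

\begin{definition}
A point $(x^*,y^*)$ is a \emph{saddle point} if $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $(x,y)$ near it. The set of critical points that are not saddle points is denoted by $\cN$.
\end{definition}

A saddle point is critical and satisfies $\nabla^2_{xx}f\succeq0\succeq\nabla^2_{yy}f$. Conversely, a critical point with $\nabla^2_{xx}f\succ0\succ\nabla^2_{yy}f$ is a saddle point. For the global results, the iterates must be kept from escaping to infinity.

\begin{assum}\label{as:reg}
For some $\mu>0$, $f(x,y)=\frac\mu2(\|x\|^2-\|y\|^2)+g(x,y)$ with $M=\sup_z\|\nabla g(z)\|<\infty$.
\end{assum}

Equivalently, $F(z)=\mu z+G(z)$ with $\|G\|\le M$. Assumption~\ref{as:lip} then forces $\mu<1$. All critical points lie in $\B_{M/\mu}(0)$, and there is at least one, by Brouwer's theorem applied to $-G/\mu$. We set
\[
R=4M/\mu+1,\qquad \B=\B_R(0).
\]
Let $\cF$ be the set of functions satisfying Assumptions~\ref{as:lip} and~\ref{as:reg}, with the topology of uniform convergence on $\R^d$ of the derivatives of orders $1,\dots,2d+1$. Up to a positive factor, every smooth function on a closed ball is the restriction of a member of $\cF$. Thus the assumptions impose no structure on bounded sets.

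\begin{definition}\label{def:regular}
An objective $f\in\cF$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The Hessian is invertible at every critical point.
\item[(R2)] At every point of $\cN$, either $\nabla^2_{xx}f$ has a negative eigenvalue or $\nabla^2_{yy}f$ has a positive eigenvalue. Moreover, if $S$ is the Hessian there, then only $\{0\}$ and $\R^d$ are invariant subspaces of both $PS$ and $QS$.
\item[(R3)] Any two non-critical points of $\B$ are joined by a finite concatenation of integral curves of $\pm X$ and $\pm Y$.
\end{itemize}
\end{definition}

A regular objective has finitely many critical points. Theorem~\ref{th:generic} shows that regularity is generic.

We now define the schedule. Fix a probability distribution $\nu$ with a positive density on $\Theta$. For instance, let $a,b$ be independent exponential variables and let $\gamma$ be uniform on its admissible interval. For an integer $N\ge1$ put $\omega=8^{-N^3}$ and
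\[
\theta^x=\big(\omega,\omega^2,\tfrac1{4\omega}\big),\qquad
\theta^y=\big(\omega^2,\omega,\tfrac1{4\omega}\big),\qquad
\theta^E=\big(\tfrac14,\tfrac14,1\big).
\]
All three belong to $\Theta$. The last one is the classical EG step.

\begin{definition}\label{def:schedule}
A \emph{round of size $N$} consists of four stages.
\begin{enumerate}
\item Draw $\ell$ uniformly from $\{0,\dots,N\}$ and take $\ell$ steps, each with a parameter drawn from $\nu$.
\item Choose $\theta^x$ or $\theta^y$ by a fair coin, draw $t$ uniformly from $\{0,\dots,N^3\}$, and take $t$ steps with the chosen parameter.
\item Repeat Stage~1 with new draws.
\item Take $N^2$ steps with parameter $\theta^E$.
\end{enumerate}
The \emph{schedule} is a succession of rounds of sizes $N_1,N_2,\dots$, with all draws independent. The sizes are fixed integers with $N_j\le N_{j+1}\le N_j+1$, $N_j\to\infty$ and $N_j=O(\log j)$, for example $N_j=\lceil\log(j+1)\rceil$.
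\end{definition}

A round has between $N^2$ and $4N^3$ steps. The point at which round $j$ starts is denoted by $\zeta_j$. Since $\|F(z-\frac14F(z))\|\ge\frac34\|F(z)\|$, only critical points are fixed by $w_{\theta^E}$. The equilibria of \eqref{eq:sys} are therefore exactly the critical points. Below, ``for large $N$'' refers to a threshold that depends neither on $z_0$ nor on the random draws.

\section{Analysis of scheduled generalised Extra-gradient}\label{sec:main}
We first study the effect of each stage and combine the findings in a bound on hitting times. The main results follow in Section~\ref{sec:results}.

\subsection{Preparatory and auxiliary results}
Stage~2 imitates the one-player gradient steps $u_x(z)=z-\frac14X(z)$ and $u_y(z)=z+\frac14Y(z)$. The only purpose of $\omega$ is to keep all step-sizes positive.

\begin{lemma}\label{lem:ideal}
Under Assumption~\ref{as:lip}, let $(w,u)$ be $(w_{\theta^x},u_x)$ or $(w_{\theta^y},u_y)$. For every critical point $z^*$, every $z$ and every $t\le N^3$,
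\[
\tfrac12\|u^t(z)-z^*\|\le\|w^t(z)-z^*\|\le2\|u^t(z)-z^*\| .
\]
\end{lemma}
\begin{proof}
The extrapolated point $\hat z=z-\Lambda F(z)$ satisfies $\|\hat z-z\|\le\omega\|F(z)\|$. Therefore
\[
\|w(z)-u(z)\|\le\tfrac14\|F(\hat z)-F(z)\|+\tfrac\omega4\|F(\hat z)\|\le\omega\|F(z)\|\le\omega\|z-z^*\| .
\]
Let $r=\|z-z^*\|$ and $e_t=\|w^t(z)-u^t(z)\|$. Both maps are $\frac32$-Lipschitz, so $e_{t+1}\le\frac32e_t+\omega(\frac32)^tr$, which gives $e_t\le t\omega(\frac32)^tr$. Also $\|u^t(z)-z^*\|\ge(\frac34)^tr$. Hence $e_t\le t2^t\omega\|u^t(z)-z^*\|\le\frac14\|u^t(z)-z^*\|$.
\end{proof}

Near a saddle point, Stage~4 outweighs the other three stages.

\begin{lemma}\label{lem:trap}
Under Assumption~\ref{as:lip}, let $z^*$ be a saddle point with invertible Hessian. There are $r,C>0$ such that the following holds for large $N_j$ and for all values of the draws. If Stage~4 of round $j$ starts in $\B_s(z^*)$ with $s\le r$, then for every $i\ge0$ the subsequent iterates that belong to round $j+i$ lie in $\B_{C2^{-i}s}(z^*)$.
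\end{lemma}
\begin{proof}
Stability of the EG step is shown in \cite{FPBS}, and we include a short argument. The Jacobian of $w_{\theta^E}$ at $z^*$ has eigenvalues $1-\kappa+\kappa^2=(1+\kappa^3)/(1+\kappa)$, where $\kappa$ is an eigenvalue of $\frac14DF(z^*)$. We have $0<|\kappa|\le\frac14$. The symmetric part of $DF(z^*)$ is positive semidefinite, so $\Re\kappa\ge0$. It follows that $\Re(\kappa^3)\le(\Re\kappa)^3\le\Re\kappa$, and thus $|1+\kappa^3|<|1+\kappa|$. Consequently there are $r>0$, $C\ge1$ and $q<1$ with
\begin{equation}\label{eq:eg}
\|w_{\theta^E}^i(z)-z^*\|\le Cq^i\|z-z^*\|\qquad\text{for }z\in\B_r(z^*),\ i\ge0 .
\end{equation}

Next, apply $u_x$ repeatedly to a point of $\B_\varrho(z^*)$, and write $\xi_t=x_t-x^*$ and $\upsilon=y-y^*$. Within $\B_1(z^*)$,
\[
\xi_{t+1}=\big(I-\tfrac14\nabla^2_{xx}f(z^*)\big)\xi_t-\tfrac14\nabla^2_{xy}f(z^*)\upsilon+e_t,\qquad\|e_t\|\le C_1(\|\xi_t\|^2+\|\upsilon\|^2),
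\]
for some $C_1\ge1$. The first matrix has norm at most one. If $C_1(T+2)^2\varrho\le\frac12$, induction gives $\|\xi_t\|\le(t+1)\varrho$ for $t\le T$, so these iterates stay in $\B_{(T+2)\varrho}(z^*)$. The same holds for $u_y$.

Let $N=N_j$ and $T=(N+1)^3\ge N_{j+1}^3$. By \eqref{eq:eg} and \eqref{eq:bilip}, Stage~1 of round $j+1$ stays within $\varrho=(\frac32)^{N+1}Cq^{N^2}s$ of $z^*$. For large $N$ this $\varrho$ meets the condition above. By Lemma~\ref{lem:ideal} and \eqref{eq:bilip}, Stages~1--3 of round $j+1$ then stay within
\[
2(T+2)\big(\tfrac32\big)^{2N+2}Cq^{N^2}s
\]
of $z^*$, which is at most $s/2$ for large $N$. Induction on the rounds, with \eqref{eq:eg} for Stage~4, completes the proof.
\end{proof}

Stage~4 also dominates far from the origin.

\begin{lemma}\label{lem:bounded}
Let $f\in\cF$ and $z_0\in\R^d$. There are $j_1$ and $C$, independent of the draws, such that $\zeta_j\in\B$ for $j\ge j_1$ and, for every $j$, all iterates of round $j$ have norm at most $C3^{N_j}$.
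\end{lemma}
\begin{proof}
We have $w_{\theta^E}(z)=(1-\frac\mu4+\frac{\mu^2}{16})z+\frac\mu{16}G(z)-\frac14G(\hat z)$. Hence $\|w_{\theta^E}(z)\|\le(1-\frac{3\mu}{16})\|z\|+\frac{5M}{16}$, and
\begin{equation}\label{eq:far}
\|w_{\theta^E}^i(z)\|\le\big(1-\tfrac{3\mu}{16}\big)^i\|z\|+\tfrac{5M}{3\mu}.
\end{equation}
The map $u_x$ replaces $x$ by $(1-\frac\mu4)x$ plus a vector of norm at most $M/4$, and similarly for $u_y$. Thus $\|u^t(z)\|\le\|z\|+M/\mu$ for both maps. Applying \eqref{eq:bilip} and Lemma~\ref{lem:ideal} with any critical point, we find that the iterates in Stages~1--3 of round $j$ have norm at most $2\cdot3^{N_j}(\|\zeta_j\|+5M/\mu)$. For large $N_j$, \eqref{eq:far} with $i=N_j^2$ now gives $\|\zeta_{j+1}\|\le\frac12\|\zeta_j\|+2M/\mu$. Both claims follow.
\end{proof}

The next lemma is where long extrapolations are used. They allow positive step-sizes to move a player against its own interest.

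\begin{lemma}\label{lem:steer}
Let $f$ be regular and let $U$ be an open set that meets the interior of $\B$. Let $K\subset\B$ be a compact set whose critical points all lie in $U$. There is $p\in(0,1]$ such that, for large $N$, Stage~3 started at any point of $K$ ends in $U$ with probability at least $p/(N+1)$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the closure, under locally uniform convergence, of the set of finite compositions of maps $w_\theta$ with $\theta\in\Theta$. It is closed under composition. Fix $0<h<\mu/2$. Taking $\theta=(a,a^2,h/a)$ and $a\to0$ shows that $z\mapsto z-hX(z)$ belongs to $\mathcal W$.

Now take $\theta=(a,1,h/(\mu a^2))$ and $a\to\infty$. Then $\gamma a(1+a)\to h/\mu<\frac12$, so $\theta\in\Theta$ for large $a$. Writing $G=(G_x,G_y)$, we obtain, locally uniformly in $z$,
\begin{align*}
x^+&=x-\frac{h}{\mu a}\Big(\mu\big(x-a\nabla_xf(z)\big)+G_x(\hat z)\Big)=x+h\nabla_xf(z)+O(a^{-1}),\\
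y^+&=y-\frac{h}{\mu a^2}\Big(\mu\big(y+\nabla_yf(z)\big)+G_y(\hat z)\Big)=y+O(a^{-2}).
\end{align*}
So $z\mapsto z+hX(z)$ also belongs to $\mathcal W$. By symmetry, so do the maps $z\mapsto z\pm hY(z)$. By convergence of Euler's method, $\mathcal W$ contains the flows of $X$ and $Y$ for all positive and negative times.

The set $U$ contains a non-critical point of $\B$. By (R3), each non-critical $z\in K$ is mapped into $U$ by an element of $\mathcal W$. Since $U$ is open, it is also mapped into $U$ by a finite composition. For critical $z\in K$, the empty composition does this.

Let $\varphi_\ell(z)$ be the probability that $\ell$ independent steps drawn from $\nu$ take $z$ into $U$. Since $w_\theta(z)$ is continuous in $(\theta,z)$ and $\nu$ has a positive density, each $z\in K$ has $\varphi_\ell(z)>0$ for some $\ell$. By Fatou's lemma, $\varphi_\ell$ is lower semicontinuous. The increasing open sets $\{z\mid\max_{\ell\le i}\varphi_\ell(z)>1/i\}$ therefore cover $K$, and one of them contains $K$. For that $i$, the claim holds with $p=1/i$ and $N\ge i$.
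\end{proof}

We turn to the points of $\cN$. For each of them, \emph{designate} one player whose Hessian block has an eigenvalue of the sign stated in (R2). For an execution of Stage~2 near that point, let $\chi=1$ if the coin selects the designated player, and $\chi=0$ otherwise.

\begin{lemma}\label{lem:escape}
Let $f$ be regular and $z^*\in\cN$. There is $c_0\in(0,1]$ such that for every $\varepsilon>0$ there are $\alpha\in(0,1]$ and $\delta_0>0$ with the following property. Let $0<\|z-z^*\|\le\delta_0$, and obtain $z'$ from $z$ by $d$ independent steps drawn from $\nu$. With probability at least $1-\varepsilon$, the point $z'$ is such that every execution of Stage~2 that starts at $z'$, has length $t$ and stays in $\B_{\delta_0}(z^*)$ ends at a point $z''$ with
\begin{equation}\label{eq:escape}
\|z''-z^*\|\ge\alpha\,e^{c_0\chi t}\,\|z'-z^*\| .
\end{equation}
\end{lemma}
\begin{proof}
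By symmetry, suppose that $x$ is designated. Put $S=\nabla^2f(z^*)$ and $A=\nabla^2_{xx}f(z^*)$. Let $\Pi$ be the orthogonal projection onto the sum of the negative eigenspaces of $A$, regarded also as a subspace of $\R^d$. Let $-4\kappa$ be the negative eigenvalue of $A$ closest to zero, and set $c_0=\log(1+\frac34\kappa)$.

\emph{Step 1: the random steps produce a generic direction.} The Jacobian of $w_\theta$ at $z^*$ is
\[
J_\theta=I-\gamma(aPS-bQS)+\gamma(aPS-bQS)^2 .
\]
Distinct monomials are linearly independent on $\Theta$, so the linear span of the matrices $J_\theta$ contains $I$, $PS$ and $QS$. For $v\ne0$, let $E_i$ be the span of all vectors $J_{\theta_i}\cdots J_{\theta_1}v$. Then $E_{i+1}\supseteq E_i+PSE_i+QSE_i$. By (R2), the dimension increases until it equals $d$, so $E_d=\R^d$. Write $J=J_{\theta_d}\cdots J_{\theta_1}$. It follows that $PJv$ and $\Pi SJv$ are nonzero polynomial functions of the parameters. Both are therefore nonzero almost surely.

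We claim that there are $\alpha_0\in(0,1]$ and $\delta_0>0$ such that, whenever $0<\|z-z^*\|\le\delta_0$, with probability at least $1-\varepsilon$
\begin{equation}\label{eq:angle}
\min\big\{\|P(z'-z^*)\|,\ \|\Pi\nabla f(z')\|\big\}\ge\alpha_0\|z'-z^*\| .
\end{equation}
Otherwise there are points $z^{(i)}\to z^*$, distinct from $z^*$, for which \eqref{eq:angle} with $\alpha_0=1/i$ fails with probability greater than $\varepsilon$. Pass to a subsequence along which $(z^{(i)}-z^*)/\|z^{(i)}-z^*\|\to v$. For fixed parameters, the vectors $z'-z^*$ and $\nabla f(z')$, divided by $\|z^{(i)}-z^*\|$, converge to $Jv$ and $SJv$. Hence, almost surely, \eqref{eq:angle} holds for all large $i$. By bounded convergence the probability of failure tends to zero, a contradiction.

\emph{Step 2: \eqref{eq:angle} implies \eqref{eq:escape} with $\alpha=\alpha_0/2$.} Suppose first that $\chi=0$. The map $u_y$ does not change $x$, so $\|u_y^t(z')-z^*\|\ge\alpha_0\|z'-z^*\|$, and Lemma~\ref{lem:ideal} gives \eqref{eq:escape}.

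Suppose that $\chi=1$. By Lemma~\ref{lem:ideal}, the points $u_x^s(z')$, $s\le t$, lie in $\B_{2\delta_0}(z^*)$. Decrease $\delta_0$ so that $\|\nabla^2_{xx}f-A\|\le\kappa\alpha_0/2$ on this ball. The gradients $g_s=\nabla_xf(u_x^s(z'))$ then satisfy
\[
\big\|g_{s+1}-(I-\tfrac14A)g_s\big\|\le\tfrac18\kappa\alpha_0\|g_s\|,\qquad s<t .
\]
Let $p_s=\|\Pi g_s\|$ and $q_s=\|(I-\Pi)g_s\|$. By \eqref{eq:angle}, $p_0\ge\alpha_0\|z'-z^*\|\ge\alpha_0q_0$. If $p_s\ge\alpha_0q_s$, then $\|g_s\|\le2p_s/\alpha_0$, so the error above is at most $\kappa p_s/4$. The matrix $I-\frac14A$ expands the range of $\Pi$ by at least $1+\kappa$, and has norm at most one on its orthogonal complement. Therefore
\[
p_{s+1}\ge(1+\tfrac34\kappa)p_s,\qquad\alpha_0q_{s+1}\le(1+\tfrac14\kappa)p_s\le p_{s+1}.
\]
By induction, $\|u_x^t(z')-z^*\|\ge\|g_t\|\ge p_t\ge\alpha_0e^{c_0t}\|z'-z^*\|$. Lemma~\ref{lem:ideal} again gives \eqref{eq:escape}.
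\end{proof}

We now combine these facts. In each round, either there is a definite chance of reaching the target, or the distance to $\cN$ grows on average.

\begin{lemma}\label{lem:hit}
Let $f$ be regular, and let $U$ be an open set that meets the interior of $\B$ and contains all saddle points, if there are any. There is $c>0$ with the following property. For every non-critical $z_0$ and every sufficiently large $j_0$, the first round $\sigma\ge j_0$ whose Stage~3 ends in $U$ satisfies
\[
\Prob(\sigma\ge j)\le C\exp\big(-cj/N_j^5\big),\qquad j\ge j_0,
\]
for some $C$ independent of $j$.
\end{lemma}
\begin{proof}
Take $j_0\ge j_1$ from Lemma~\ref{lem:bounded}, with $N_{j_0}$ above all thresholds used below. If $\cN=\emptyset$, apply Lemma~\ref{lem:steer} with $K=\B$ on the event that Stages~1 and~2 are empty. Each round then reaches $U$ with conditional probability at least $p/(8N_j^5)$, which proves the claim.

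Assume that $\cN\ne\emptyset$, and let $D(z)$ be the distance from $z$ to $\cN$. By \eqref{eq:bilip}, each step multiplies $D$ by a factor in $[\frac12,\frac32]$. Take $c_0$ from Lemma~\ref{lem:escape}, valid for all points of $\cN$. Set $\varepsilon=c_0/192$ and take the corresponding $\alpha$ and $\delta_0$. Choose $0<\delta\le\min\{\delta_0,\frac12\}$ so that distinct critical points are at least $3\delta$ apart. Let
\[
K=\{z\in\B\mid D(z)\ge\delta\},
\]
and take $p$ from Lemma~\ref{lem:steer}. By \eqref{eq:bilip}, a step that leaves the open $\delta$-ball around a point of $\cN$ lands in $K$.

Fix $j\ge j_0$, write $N=N_j$, and condition on the preceding rounds. Define
\[
\Delta=\frac1{N^3}\log\frac{D(\zeta_{j+1})}{D(\zeta_j)},\qquad\lambda=\frac{c_0}{72},\qquad W_j=\Big(\frac{2R}{D(\zeta_j)}\Big)^{\lambda/N_j^3}.
\]
Then $|\Delta|\le4\log2<3$. Since $D\le2R$ on $\B$ and $N_{j+1}\ge N_j$, we have $W_j\ge1$ and $W_{j+1}\le W_je^{-\lambda\Delta}$. Let $\mathcal E$ be the event that $\zeta_j$, or some iterate in Stage~1 or~2 of round $j$, lies in $K$.

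\emph{Case A: $\Prob(\mathcal E)\ge\varepsilon$.} Draw $N$ parameters for Stage~1 in advance, and condition on them and on the coin. If $\mathcal E$ occurs for some value of $(\ell,t)$, then stopping at the visit to $K$ gives a value of $(\ell,t)$ for which Stage~2 ends in $K$. Hence Stage~2 ends in $K$ with probability at least $\varepsilon/((N+1)(N^3+1))$. By Lemma~\ref{lem:steer},
\begin{equation}\label{eq:caseA}
\Prob(\text{Stage 3 ends in }U)\ge\frac{\varepsilon p}{8N^5}.
\end{equation}
Moreover, $K$ can be reached from $\zeta_j$ in at most $2N^3$ steps, so $D(\zeta_j)\ge\delta(\frac23)^{2N^3}$. Thus
\[
W_{j+1}\le\overline W:=(2R/\delta)^\lambda\big(\tfrac32\big)^{2\lambda}e^{3\lambda}.
\]

\emph{Case B: $\Prob(\mathcal E)<\varepsilon$.} Now $\zeta_j\notin K$, so $\|\zeta_j-z^*\|<\delta$ for some $z^*\in\cN$. Outside $\mathcal E$, Stages~1 and~2 stay in $\B_\delta(z^*)$, where $D(z)=\|z-z^*\|$. Call the round \emph{good} if $\mathcal E$ does not occur, $\ell\ge d$, and the last $d$ steps of Stage~1 produce a point $z'$ with the property in Lemma~\ref{lem:escape}. For large $N$, the round fails to be good with probability at most $\varepsilon+d/(N+1)+\varepsilon\le3\varepsilon$.

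In a good round, \eqref{eq:escape} for Stage~2 and \eqref{eq:bilip} for the other stages give
\[
\Delta\ge\frac{c_0\chi t}{N^3}-\frac{\log(1/\alpha)+(2N+N^2)\log2}{N^3}\ge\frac{c_0\chi t}{N^3}-\frac{c_0}{16}
\]
for large $N$. In every round, $\Delta\ge-3\ge c_0\chi t/N^3-4$. Since $\E[\chi t]=N^3/4$,
\[
\E\Delta\ge\frac{c_0}4-\frac{c_0}{16}-12\varepsilon=\frac{c_0}8 .
\]
Hoeffding's lemma for a variable in $[-3,3]$ gives $\E e^{-\lambda\Delta}\le\exp(-\lambda c_0/8+36\lambda^2/8)=e^{-\lambda c_0/16}=:\varrho<1$. Hence
\begin{equation}\label{eq:caseB}
\E W_{j+1}\le\varrho W_j .
\end{equation}

\emph{Combining the cases.} Put
\[
\beta_j=\frac{\varepsilon p}{16\overline WN_j^5}\le1,\qquad V_j=\mathbf 1_{\{\sigma\ge j\}}(1+\beta_jW_j),
\]
and note that $\beta_{j+1}\le\beta_j$. Suppose that $\sigma\ge j$. In Case~A, \eqref{eq:caseA} gives
\[
\E V_{j+1}\le1-2\overline W\beta_j+\overline W\beta_j\le(1-\beta_j)V_j .
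\]
In Case~B, \eqref{eq:caseB} and the inequality $\beta_jW_j/V_j\ge\beta_j/2$ give
\[
\E V_{j+1}\le V_j-(1-\varrho)\beta_jW_j\le\big(1-\tfrac12(1-\varrho)\beta_j\big)V_j .
\]
The last bound thus holds in both cases, and trivially if $\sigma<j$. Removing the conditioning and iterating, we obtain
\[
\Prob(\sigma\ge j)\le\E V_j\le\exp\big(-\tfrac12(1-\varrho)\beta_j(j-j_0)\big)\,\E V_{j_0}.
\]
Finally, $V_{j_0}$ is bounded, because $D(z_0)>0$ and boundedly many steps precede round $j_0$.
\end{proof}

\subsection{Saddle points and limits of GEG}\label{sec:results}
We first show that regularity is generic. The result of \cite{Lobry} does not apply directly, because $X$ and $Y$ take values in fixed subspaces and come from a single function.

\begin{theorem}\label{th:generic}
The regular objectives contain an open and dense subset of $\cF$.
\end{theorem}
\begin{proof}
Let $\mathcal P$ be the space of polynomials on $\R^d$ of degree at most $2d+1$. Let $j_zf\in\mathcal P$ be the Taylor polynomial of $f(z+\cdot)$ at $0$, called the jet of $f$ at $z$. We construct a closed set $\Sigma\subset\mathcal P$ of codimension at least $d+1$ that contains all undesirable jets. We use that a semialgebraic set is a finite union of smooth manifolds, and that its closure is semialgebraic of the same dimension \cite[Ch.~2]{BCR}.

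\emph{Critical jets.} Let $S$ be the symmetric matrix with $PSP+QSQ=\operatorname{diag}(1,\dots,d)$ whose off-diagonal blocks have all entries equal to a small positive number. It is invertible. The algebra generated by $PS$ and $QS$ contains $S$, and hence $S^{-1}$, $P$, $Q$ and $\operatorname{diag}(1,\dots,d)$. It therefore contains all diagonal matrix units, and then all matrix units in the off-diagonal blocks. These generate all matrices.

So some $d^2$ products of $PS$ and $QS$ are linearly independent for this $S$. The determinant expressing their independence is a nonzero polynomial in the symmetric matrix $S$. Multiply it by the determinants of $S$ and of its two diagonal blocks, and call the product $\pi(S)$. The set $\Sigma_0$ of jets with $\nabla f=0$ and $\pi(\nabla^2f)=0$ has codimension at least $d+1$. If $f$ has no jet in $\Sigma_0$, then (R1) and (R2) hold.

\emph{Non-critical jets.} Define the Lie brackets $Z_0=Y$ and $Z_k=DZ_{k-1}\,X-DX\,Z_{k-1}$. By induction, for $k\ge1$ and $v\in\R^d$,
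\begin{equation}\label{eq:bracket}
\langle v,Z_k\rangle=D^{k+1}f[Qv,X,\dots,X]-D^{k+1}f[Pv,Y,X,\dots,X]+\cdots,
\end{equation}
where the omitted terms are polynomials in derivatives of order at most $k$. Thus $Z_k$ is an affine function of the symmetric tensor $D^{k+1}f$.

Suppose that $X\ne0$ and that $v$ is orthogonal to the range of the linear part of this function. Substituting the tensors $s^{\otimes(k+1)}$ in \eqref{eq:bracket} gives $\langle Qv,s\rangle\langle X,s\rangle=\langle Pv,s\rangle\langle Y,s\rangle$ for all $s\in\R^d$. Both sides are bilinear in $(Ps,Qs)$, so
\[
X(Qv)^\top=(Pv)Y^\top .
\]
If $Y\ne0$, this forces $v$ to be a multiple of $\nabla f$. The range then contains $(\nabla f)^\perp$, which is a complement of $\R X$. If $Y=0$, it forces $Qv=0$, and the range contains $\{0\}\times\R^m$.

Fix $\nabla f$ with $X\ne0\ne Y$. The map
\[
(D^2f,\dots,D^{2d+1}f)\mapsto(Z_1,\dots,Z_{2d})\in(\R^d/\R X)^{2d}
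\]
is a submersion, since its derivative is block triangular with surjective diagonal blocks. The $(d-1)\times2d$ matrices of deficient rank have codimension $d+2$. So the set $\Sigma_1$ of jets with $X\ne0\ne Y$ for which $X,Z_1,\dots,Z_{2d}$ do not span $\R^d$ has codimension at least $d+2$. The same argument, applied to $(QZ_1,\dots,QZ_{2d})$, shows that the set $\Sigma_2$ of jets with $X\ne0$ and $Y=Z_1=\dots=Z_{2d}=0$ has codimension at least $2d$. Define $\Sigma_3$ like $\Sigma_2$, with the players exchanged. Let $\Sigma$ be the closure of the semialgebraic set $\Sigma_0\cup\Sigma_1\cup\Sigma_2\cup\Sigma_3$, and put
\[
\mathcal G=\{f\in\cF\mid j_zf\notin\Sigma\text{ for all }z\in\B\}.
\]

\emph{$\mathcal G$ is open and dense.} It is open because $\Sigma$ is closed, $\B$ is compact and $R$ depends continuously on $f$. For density, fix $f\in\cF$. The polynomials $q\in\mathcal P$ with $j_z(f+q)\in\Sigma$ for some $z$ form the image of $\R^d\times\Sigma$ under the smooth map $(z,s)\mapsto(s-j_zf)(\cdot-z)$. The domain has dimension less than $\dim\mathcal P$, so this image is a null set. Let $\psi$ be smooth, compactly supported and equal to one on $\B_{R+1}(0)$. Then $f+\psi q\in\mathcal G$ for almost every sufficiently small $q$.

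\emph{Members of $\mathcal G$ are regular.} Let $f\in\mathcal G$. Only (R3) remains to be checked. The jets of $f$ avoid $\Sigma$ on an open ball $\B'\supset\B$. Consider the orbits of the group generated by the flows of $X$ and $Y$. By the Chow--Rashevskii theorem \cite[Ch.~5]{AS}, an orbit is open if the fields and their iterated brackets span $\R^d$ at one of its points. This applies to every $z\in\B'$ with $X(z)\ne0\ne Y(z)$.

Let $z\in\B'$ with $X(z)\ne0=Y(z)$. If $Y$ vanished on an arc around $z$ of the integral curve of $X$, then all $Z_k(z)$ would vanish, and $j_zf\in\Sigma_2$. So this curve contains points of $\B'$ where both fields are nonzero, and the orbit of $z$ is open. The case $X(z)=0\ne Y(z)$ is symmetric. Since $d\ge2$ and there are finitely many critical points, the non-critical points of $\B'$ form a connected set. This set is covered by disjoint open orbits, so it lies in a single orbit.
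\end{proof}

Next, the schedule keeps the local guarantee of \cite{FPBS}, without any regularisation or genericity. This covers non-strict saddle points such as that of $xy/2$.

\begin{theorem}\label{th:local}
Under Assumption~\ref{as:lip}, every saddle point with invertible Hessian is asymptotically stable for every realisation of the schedule.
\end{theorem}
\begin{proof}
Choose $j$ with $N_j$ large enough for Lemma~\ref{lem:trap}. By \eqref{eq:bilip}, all iterates up to the start of Stage~4 of round $j$ are within a fixed multiple of $\|z_0-z^*\|$ of the saddle point $z^*$. If $z_0$ is close to $z^*$, Lemma~\ref{lem:trap} applies from there on.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $f$ be regular, and run \eqref{GEG} with the schedule of Definition~\ref{def:schedule}.
\begin{itemize}
\item[(a)] Suppose that $f$ has a saddle point. Then for every non-critical $z_0$, the iterates converge almost surely to a saddle point $z_\infty$, and
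\begin{equation}\label{eq:rate}
\E\|z_k-z_\infty\|\le C\exp\big(-ck/N_k^8\big),\qquad k\ge1 .
\end{equation}
Here $C$ and $c>0$ do not depend on $k$, and $c$ does not depend on $z_0$.
\item[(b)] Suppose that $f$ has no saddle point. Then for every non-critical $z_0$, the iterates almost surely accumulate at every point of $\B$. In particular, they do not converge.
\item[(c)] For almost every realisation of the schedule, the asymptotically stable equilibria of \eqref{eq:sys} are exactly the saddle points. Every other equilibrium is unstable, and its region of attraction has measure zero.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $r$ from Lemma~\ref{lem:trap}, valid for all saddle points, and let $U$ be the union of the open $r$-balls around them. Apply Lemma~\ref{lem:hit}, with $N_{j_0}$ also large enough for Lemma~\ref{lem:trap}. Then $\sigma<\infty$ almost surely. By Lemma~\ref{lem:trap}, the iterates converge to a saddle point $z_\infty$, and those of round $j>\sigma$ are within $C2^{-(j-\sigma)}$ of it.

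Suppose that step $k$ belongs to round $j$. Then $j\le k$ and $k\le4jN_j^3\le4jN_k^3$. Hence $j\ge2i$, where $i=\lfloor k/(8N_k^3)\rfloor$. Let $k$ be so large that $i\ge j_0$. If $\sigma<i$, then $\|z_k-z_\infty\|\le C2^{-i}$. In all cases $\|z_k-z_\infty\|\le C3^{N_k}$, by Lemma~\ref{lem:bounded}. With Lemma~\ref{lem:hit} and $N_i\le N_k$, this gives
\[
\E\|z_k-z_\infty\|\le C2^{-i}+C3^{N_k}\exp\big(-ci/N_k^5\big).
\]
Since $N_k=O(\log k)$, we obtain \eqref{eq:rate} after changing $c$ and $C$.

(b) Apply Lemma~\ref{lem:hit} to each set $U$ in a countable base of the interior of $\B$, and to each sufficiently large $j_0$. Almost surely, each of these sets is visited infinitely often.

(c) Saddle points are asymptotically stable by (R1) and Theorem~\ref{th:local}. By Fubini's theorem, for almost every realisation the limiting behaviour in (a) or (b) holds for Lebesgue-almost every $z_0$. Let $z^*\in\cN$, and choose a small ball around $z^*$ that contains no saddle point and does not contain $\B$. Almost every trajectory is outside this ball infinitely often. So $z^*$ is unstable and its region of attraction is a null set.
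\end{proof}

The sizes $N_j$ may diverge arbitrarily slowly, so \eqref{eq:rate} is arbitrarily close to a linear rate. If the size may depend on $f$, independent and identically distributed rounds suffice.

\begin{corollary}
Let $f$ be regular and have a saddle point. There is $N_f$ such that for every $N\ge N_f$, parts (a) and (c) of Theorem~\ref{th:main} hold for the schedule with $N_j\equiv N$. In particular, $\E\|z_k-z_\infty\|\le Ce^{-ck}$ for some $c>0$.
\end{corollary}
\begin{proof}
When a saddle point exists, the proofs use $N_j\to\infty$ only to exceed finitely many thresholds, which depend on $f$ and $\nu$ alone.
\end{proof}

\begin{remark}
No periodic schedule can satisfy Theorem~\ref{th:local} and have only saddle points as attractors. For $f=xy/2$, the map over one period is linear, and asymptotic stability means that its spectral radius is less than one. This persists for $xy/2-\epsilon(x^2-y^2)$ with small $\epsilon>0$, whose critical point is not a saddle point.
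\end{remark}

\begin{remark}
Theorem~\ref{th:main} is not a complexity bound. The constants come from compactness arguments, and $c$ may be extremely small. Polynomial dependence on the problem data should not be expected: on a cube, even finding an approximate stationary point requires exponentially many queries \cite{BCCH}.
\end{remark}

\section{Examples}\label{sec:ex}
The schedule has unbounded extrapolation step-sizes and treats the players unequally. The following examples, with $n=m=1$, show that neither feature can be dropped. Both obstructions occur on open subsets of $\cF$, so they are not avoided by passing to a different open and dense class.

\subsection{Bounded step-sizes}
\begin{example}\label{ex:bounded}
Fix $\bar h>0$. We construct a nonempty open set of objectives in $\cF$, each with a saddle point, such that no trajectory starting in $[-2,2]^2$ with step-sizes in $(0,\bar h]$ converges to a saddle point. The step-sizes may even depend on the iterates.

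We start from a game of Letcher \cite{Letcher},
\[
f_0(x,y)=xy-\tfrac12x^2+\tfrac14x^4+\tfrac12y^2-\tfrac14y^4 .
\]
Its critical points satisfy $y=x(1-x^2)$ and $x=y(y^2-1)$. A nonzero solution would have $xy\ne0$ and $(1-x^2)(y^2-1)=1$. Then $|x|<1<|y|$ or $|y|<1<|x|$, which contradicts the first or the second equation, respectively. So the origin is the only critical point, and $\nabla^2_{xx}f_0=-1$ there. On $[-3,3]^2$ we also have
\begin{equation}\label{eq:inward}
\operatorname{sign}(x)\nabla_xf_0\ge1\ \text{ if }|x|\ge1.8,\qquad\operatorname{sign}(y)\nabla_yf_0\le-1\ \text{ if }|y|\ge1.8 .
\end{equation}
Extend $f_0$ from $[-3,3]^2$ to a smooth function $f_1$ that equals $\frac12(x^2-y^2)$ outside a compact set and has a critical point with $\nabla^2_{xx}f_1>0>\nabla^2_{yy}f_1$. Choose $\epsilon>0$ so small that $\epsilon f_1\in\cF$ and $\bar h\epsilon\|\nabla f_1\|<0.1$ on $[-3,3]^2$.

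Every $f$ close to $\epsilon f_1$ has a saddle point, but none in $[-2,2]^2$. From a point of this square, both $\hat z$ and $z^+$ are within distance $0.1$. If $|x|\le1.9$, then $|x^+|\le2$. If $|x|>1.9$, then $|\hat x|\ge1.8$, and the signs in \eqref{eq:inward} give $|x^+|\le|x|$. The same holds for $y$. The square is therefore invariant. \hfill$\blacksquare$
\end{example}

\subsection{Equal step-sizes for the two players}
\begin{example}\label{ex:equal}
Suppose that $\tau=1$ at every step, with no restriction on the size or sign of the step-sizes. Then \eqref{GEG} has a symmetry that the notion of a saddle point lacks. Let
\[
T=\begin{bmatrix}2&\sqrt3\\ \sqrt3&2\end{bmatrix},\qquad\tilde f(z)=f(Tz).
\]
Since $T^\top(P-Q)T=P-Q$, the field of $\tilde f$ is $\tilde F(z)=T^{-1}F(Tz)$. Since $\Lambda$ is a multiple of the identity, $\tilde w_\theta(z)=T^{-1}w_\theta(Tz)$. Thus, for any given step-size sequence, $z^*$ is asymptotically stable for $f$ if and only if $T^{-1}z^*$ is asymptotically stable for $\tilde f$.

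Take $f_0(x,y)=\frac1{60}(x^2-y^2+\cos y)$. Both $f_0$ and $\tilde f_0$ belong to $\cF$, because $T$ preserves $x^2-y^2$ and $\|T\|^2\|\nabla^2f_0\|\le\frac{14}{20}$. The origin is the unique critical point of $f_0$ and is a saddle point, whereas $\nabla^2_{xx}\tilde f_0(0)=-\frac1{60}$. Every $f$ near $f_0$ is strongly convex-concave, with a saddle point $z^*$ near the origin, and $T^{-1}z^*$ is not a saddle point of $\tilde f$. So the one-to-one correspondence fails for $f$ or for $\tilde f$.

The map $f\mapsto\tilde f$ is a homeomorphism between neighbourhoods of $f_0$ and $\tilde f_0$. Hence every open and dense subset of $\cF$ contains such a pair. \hfill$\blacksquare$
\end{example}

\section{Conclusions and Future Works}\label{sec:conc}
For generic regularised objectives, one preset random schedule of positive step-sizes removes all spurious attractors of \eqref{GEG}. From a non-critical point, the iterates almost surely converge precisely when a saddle point exists, and then their limit is a saddle point. Unequal step-sizes for the two players and unbounded step-sizes are both necessary for this. It remains open whether a single deterministic sequence works for all regular objectives and almost all initial points, and whether a schedule independent of $f$ can attain an exactly linear rate. Explicit constants for structured classes of objectives would also be of interest.

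\begin{thebibliography}{99}

\bibitem{DP} C.~Daskalakis and I.~Panageas, ``The limit points of (optimistic) gradient descent in min-max optimization,'' in \emph{NeurIPS}, 2018.

\bibitem{HMC} Y.-P. Hsieh, P.~Mertikopoulos, and V.~Cevher, ``The limits of min-max optimization algorithms: Convergence to spurious non-critical sets,'' in \emph{ICML}, 2021.

\bibitem{Letcher} A.~Letcher, ``On the impossibility of global convergence in multi-loss optimization,'' in \emph{ICLR}, 2021.

\bibitem{Adolphs} L.~Adolphs, H.~Daneshmand, A.~Lucchi, and T.~Hofmann, ``Local saddle point optimization: A curvature exploitation approach,'' in \emph{AISTATS}, 2019.

\bibitem{MJS} E.~V. Mazumdar, M.~I. Jordan, and S.~S. Sastry, ``On finding local Nash equilibria (and only local Nash equilibria) in zero-sum games,'' arXiv:1901.00838, 2019.

\bibitem{Korp} G.~M. Korpelevich, ``Extragradient method for finding saddle points and other problems,'' \emph{Matekon}, vol.~13, no.~4, pp.~35--49, 1977.

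\bibitem{DDJ} J.~Diakonikolas, C.~Daskalakis, and M.~I. Jordan, ``Efficient methods for structured nonconvex-nonconcave min-max optimization,'' in \emph{AISTATS}, 2021.

\bibitem{Pethick} T.~Pethick, P.~Latafat, P.~Patrinos, O.~Fercoq, and V.~Cevher, ``Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems,'' in \emph{ICLR}, 2022.

\bibitem{FPBS} A.~A. Farzin, Y.-M. Pun, P.~Braun, and I.~Shames, ``Properties of fixed points of generalised extra gradient methods applied to min-max problems,'' arXiv:2504.03069, 2025.

\bibitem{CKK} J.~Chae, K.~Kim, and D.~Kim, ``Two-timescale extragradient for finding local minimax points,'' in \emph{ICLR}, 2024.

\bibitem{STON} C.~Daskalakis, N.~Golowich, S.~Skoulakis, and M.~Zampetakis, ``STay-ON-the-Ridge: Guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games,'' in \emph{COLT}, 2023.

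\bibitem{HS} H.~Hu and D.~Simchi-Levi, ``Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles,'' arXiv:2611.38362, 2026.

\bibitem{CCKT} Y.~Chen, K.~Cui, J.~Kim, and W.~Tang, ``First-order convergence to local minimax points,'' arXiv:2612.22308, 2026.

\bibitem{SA} H.~Shugart and J.~M. Altschuler, ``Negative stepsizes make gradient-descent-ascent converge,'' arXiv:2505.01423, 2025.

\bibitem{WZCL} Y.~Wu, W.~Zheng, Y.~Cai, and H.~Luo, ``Accelerating min-max optimization via power-law stepsizes,'' arXiv:2606.01764, 2026.

\bibitem{HIMM} Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos, ``Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling,'' in \emph{NeurIPS}, 2020.

\bibitem{FY} D.~P. Foster and H.~P. Young, ``Regret testing: Learning to play Nash equilibrium without knowing you have an opponent,'' \emph{Theoretical Economics}, vol.~1, 2006.

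\bibitem{GL} F.~Germano and G.~Lugosi, ``Global Nash convergence of Foster and Young's regret testing,'' \emph{Games and Economic Behavior}, vol.~60, 2007.

\bibitem{Lobry} C.~Lobry, ``Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs,'' \emph{Czechoslovak Mathematical Journal}, vol.~22, 1972.

\bibitem{BS} M.~Bena\"{\i}m and E.~Strickler, ``Random switching between vector fields having a common zero,'' \emph{Annals of Applied Probability}, vol.~29, 2019.

\bibitem{HM} M.~Hairer and J.~C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{AS} A.~A. Agrachev and Y.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

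\bibitem{BCCH} M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender, ``Min-max optimization requires exponentially many queries,'' arXiv:2605.13806, 2026.

\end{thebibliography}
\end{document}
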